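\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\St}{\operatorname{St}}

\begin{document}

\title{Layered Lagrange Coded Computing: The Computation-Communication Tradeoff With and Without Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a master that evaluates a polynomial of degree $D$ on a batch of inputs using a large number of workers, a fraction $\sigma$ of which may straggle. To keep the download within a factor $1+\delta$ of the output size, Generalized Lagrange Coded Computing (GLCC) and cross subspace alignment codes must upload and evaluate at least $(D-1)(1+1/\delta)/(1-\sigma)$ coded inputs per input. We show that privacy decides whether this load is necessary. Without privacy, we construct Layered Lagrange Coded Computing codes with load about $D/(1-\sigma)+\log_{1/\sigma}(1/\delta)$, an exponential improvement in the dependence on $\delta$. This number of evaluations is optimal up to an additive term logarithmic in the load. With privacy against even one worker, the load must grow polynomially in $1/\delta$. When the numbers of colluding and straggling workers are large, we determine the optimal recovery threshold for all upload and download costs up to a factor $1+o(1)$, and it agrees with the GLCC formula. The converses assume linear encoding, but allow nonlinear responses and nonlinear decoding.
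\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{oded} computing protects a distributed computation against slow, malicious and curious workers by adding redundancy. This redundancy is paid for three times: in the data sent to the workers, in the work they perform, and in the results they send back. A system designer needs to know how much of one cost must be accepted to reduce another.

We study this question for batch polynomial evaluation, introduced by Yu \emph{et al.} together with Lagrange Coded Computing (LCC) \cite{LCC}. A master wants $\phi(X_1),\ldots,\phi(X_M)$ for a polynomial $\phi$ of degree $D$. It must succeed with any $K$ of its $N$ workers, of which $A$ may lie, and any $T$ workers must learn nothing about the data. Zhu, Tang, Li and Chang \cite{GLCC} proposed Generalized LCC (GLCC) codes to make the costs adjustable. If each worker evaluates $\phi$ on $s$ coded inputs and returns $L$ combinations of the results, where $L$ divides $s$ and $s/L$ divides $M$, their recovery threshold can be written as
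\begin{equation}\label{eq:GLCC}
K=\left\lceil (D-1)\frac{M}{s}+\frac{M}{L}+DT+2A-\frac{D-1}{L}\right\rceil .
\end{equation}
They give no converse.

To read \eqref{eq:GLCC} as a tradeoff, let $N$ grow with $A=0$, $T=o(N)$ and a fraction $\sigma$ of stragglers. Call $P=Ns/M$ the \emph{load} and $\delta=KL/M-1$ the \emph{download overhead}. Then \eqref{eq:GLCC} requires
\begin{equation}\label{eq:hyperbola}
P\ \geq\ \frac{D-1}{1-\sigma}\left(1+\frac1\delta\right).
\end{equation}
Halving a small overhead thus doubles both the upload and the work. We determine to what extent this is unavoidable.
\begin{itemize}
\item Without privacy, \eqref{eq:hyperbola} is exponentially far from optimal. Our Layered Lagrange Coded Computing (LLCC) codes achieve $\delta=(D-1)\sigma^j$ at load $D/(1-\sigma)+j$, for every integer $j\geq0$.
\item Both terms of this load are necessary. The least number of evaluations per input is $D/(1-\sigma)+\log_{1/\sigma}(1/\delta)$, up to an additive term logarithmic in this quantity.
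\item With privacy, no such improvement exists. Every $T$-private protocol has $P\geq\frac1{16}\delta^{-T/(T+1)}$. Moreover, \eqref{eq:GLCC} is optimal up to a factor $1+o(1)$ as $T$ and the number of stragglers grow, however slowly.
\end{itemize}

\noindent\textbf{Related Work:}
LCC is optimal among linear encodings when each worker holds one coded input \cite{LCC}. Several coded inputs or messages per worker were considered for regression in \cite{PCR,Ozfatura}. The cross subspace alignment (CSA) codes of Jia and Jafar \cite{CSA} have the same performance as GLCC with $L=1$ and $T=A=0$. Kakar \emph{et al.} \cite{Kakar} obtained a corresponding tradeoff for secure matrix multiplication, with separate cut-set bounds on upload and download. To our knowledge, \eqref{eq:hyperbola} is the best previously known tradeoff for general polynomials with a constant fraction of stragglers. In homomorphic secret sharing, more than $DT$ servers are needed for additive reconstruction \cite{BIW}, and linear schemes with $N$ servers have download rate at most $1-DT/N$ \cite{FIKW}. These bounds do not involve the upload and are vacuous for $T=0$.

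Our construction uses familiar ingredients. Repetition and coding were combined for linear tasks in \cite{Unified,GC}, and compressing distributed data by a common parity-check matrix goes back to K\"orner and Marton \cite{KM}. For short batches we use the coset structure of Tamo and Barg \cite{TB}. Our converses use the discrepancy argument of Babai, Nisan and Szegedy \cite{BNS}, the telescoping argument of multilevel diversity coding \cite{YZ}, and Kneser's theorem for codes \cite{MZ}. They also use two lemmas on increasing families, in the spirit of Friedgut's theorem \cite{Friedgut}. We prove these using the directed noise operator (see \cite{Lifshitz,KLLM}) and polynomials of a Laplacian, as in \cite{CFM}.

Section \ref{sec:problem} sets up the problem and Section \ref{sec:main} states the results. Section \ref{sec:codes} describes the codes. Section \ref{sec:tools} develops the tools for the converses, which are proved in Section \ref{sec:converse}. Section \ref{sec:conclusion} concludes.

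\subsubsection*{Notation}
We write $[n]=\{1,\ldots,n\}$ and $Y_B=(Y_n)_{n\in B}$. The $m$-th entry of a vector $v$ is $v[m]$, and $\mathbf e_m$ is the $m$-th unit vector of $\F^M$. Entropies are in base $q$. The random set $\B_p\subseteq[N]$ contains each worker independently with probability $p$, and $\mu_p(\Gamma)=\Pr[\B_p\in\Gamma]$. A family $\Gamma$ of subsets of $[N]$ is \emph{increasing} if it is closed under taking supersets.

\section{Problem Formulation}\label{sec:problem}
Fix $D\geq2$. The master holds $X_1,\ldots,X_M\in\F^U$ and wants $Y=(Y_1,\ldots,Y_M)$, where $Y_m=\phi(X_m)$ and $\phi:\F^U\to\F^V$ has total degree at most $D$. We use the three phases of \cite{GLCC}, with linear encoding as in the converse of \cite{LCC}.
\begin{itemize}
\item \textbf{Sharing:} The master draws independent uniform $Z_1,\ldots,Z_{M'}\in\F^U$. Worker $n$ receives $s$ linear combinations $\tX_n$ of $X_1,\ldots,X_M,Z_1,\ldots,Z_{M'}$. Their coefficients form a matrix $\mathbf G_n\in\F^{s\times(M+M')}$ that does not depend on $U$, $V$ or $\phi$.
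\item \textbf{Computation:} Worker $n$ returns $\tY_n\in(\F^V)^L$, an arbitrary function of $\tX_n$ and $\phi$.
\item \textbf{Reconstruction:} The master applies an arbitrary decoder to the first $K$ responses. The decoder may depend on $\phi$ and on the set of responding workers. As in \cite{GLCC}, it is not given the data or the noise.
\end{itemize}
A \emph{protocol} must meet two requirements for all $U$, $V$ and $\phi$.
\begin{itemize}
\item \textbf{Privacy Constraint:} If $|B|\leq T$, the law of $\tX_B$ does not depend on the data.
\item \textbf{Correctness Constraint:} For all values of the data and the noise, $Y$ is decoded from any $K$ responses of which at most $A$ are wrong.
\end{itemize}

Put
\[
K_0=K-2A,\qquad S=N-K_0 .
\]
Correctness holds if and only if any $K_0$ honest responses determine $Y$. Indeed, two explanations of the same $K$ received responses agree on at least $K_0$ workers. Conversely, suppose that two executions with different outputs agree on $K_0$ workers. Take $2A$ further workers and let half of them answer according to each execution. Both executions then explain the received responses. We use this form of correctness from now on, and call the $S$ workers outside a given set of size $K_0$ stragglers.

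The performance measures are the load and the download overhead,
\[
P=\frac{Ns}{M},\qquad \delta=\frac{K_0L}{M}-1 .
\]
The upload per input is $P$. The download per output is $1+\delta$ times its cut-set minimum $K/K_0$.

To measure computation, we call a protocol an \emph{evaluation protocol} if $\tY_n$ depends on $\tX_n$ only through the values of $\phi$ on the $s$ coded inputs. In that case $P$ is also the number of evaluations of $\phi$ per input. LCC, GLCC and all codes in this paper are evaluation protocols.

\section{Main Results and Discussions}\label{sec:main}
For $0\leq j\leq N$ let
\[
\epsilon_j=\binom Sj\Big/\binom Nj\ \leq\ (S/N)^j .
\]
This is the probability that $j$ given workers all lie in a random set of $S$ stragglers. It governs both the construction and the converse.

\begin{Theorem}[LLCC codes]\label{thm:ach}
Let $T=0$ and $R=\lceil K_0/D\rceil$.
\begin{enumerate}
\item[(a)] For $0\leq j\leq S$ and $q\geq\max\{N,N^j\}$, there is an evaluation protocol with $M=R\cdot N!/(N-j)!$ and
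\[
P\leq \frac{DN}{K_0}+j,\qquad \delta\leq(D-1)\,\epsilon_j .
\]
\item[(b)] For every $j\geq 0$ and $\varepsilon>0$ there is an integer $c=c(D,j,\varepsilon)$ with the following property. If $R$ divides $q-1$ and $q>(c+2)N$, there is an evaluation protocol with $M=cN$, $P\leq DN/K_0+j+\varepsilon$ and $\delta\leq(D-1)(S/N)^j+\varepsilon$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Converse without privacy]\label{thm:conv}
Let $k\in[N]$. The inequality
\begin{equation}\label{eq:conv}
\delta\ \geq\ \frac{\epsilon_k}{2^{17}(k+1)^6}
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] for every protocol with $P\leq k$;
\item[(b)] for every evaluation protocol such that, for some integer $0\leq e\leq S$,
\[
P-(D-2)\left(\frac{N}{K_0+e}-\frac{P}{e+1}\right)\leq k .
\]
\end{enumerate}
\end{Theorem}

\begin{Theorem}[The tradeoff with privacy]\label{thm:priv}
\leavevmode
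\begin{enumerate}
\item[(a)] Every protocol with $T\geq1$ has $\delta\geq(16P)^{-1-1/T}$.
\item[(b)] For every $\varepsilon\in(0,1)$ there is $T_0=T_0(D,\varepsilon)$ such that every protocol with $T\geq T_0$ and $S\geq T_0$ satisfies
\[
K\ \geq\ (1-\varepsilon)\left((D-1)\frac Ms+\frac{M}{\min\{s,L\}}+DT\right)+2A .
\]
\item[(c)] For all integers $1\leq R\leq Q$ and $q\geq N+Q$, there is an evaluation protocol with $M/s=R$, $M/L=Q$ and $K=(D-1)(R-1)+Q+DT+2A$, provided that this is at most $N$.
\end{enumerate}
\end{Theorem}

Theorems \ref{thm:ach} and \ref{thm:priv}(c) are proved in Section \ref{sec:codes}, and the converses in Section \ref{sec:converse}.

To compare the bounds, fix $\sigma\in(0,1)$ and $\delta\in(0,1]$. Consider sequences of protocols with $N\to\infty$, $S/N\to\sigma$ and overhead at most $\delta+o(1)$. The batch sizes and fields are arbitrary. Let $P^*$ be the infimum of $\limsup P$ over these sequences, and let $C^*$ be the same infimum over evaluation protocols. Thus $P^*$ is the optimal upload, $C^*$ is the optimal computation, and $P^*\leq C^*$.

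\begin{Corollary}\label{cor}
Let $\lambda=\log_{1/\sigma}(1/\delta)$. If $T=0$, then
\begin{equation}\label{eq:Cstar}
\frac{D}{1-\sigma}+\lambda-O_\sigma\big(\log(\lambda+2)\big)\ \leq\ C^*\ \leq\ \frac{D}{1-\sigma}+\big\lceil\lambda+\log_{1/\sigma}(D-1)\big\rceil
\end{equation}
and
\begin{equation}\label{eq:Pstar}
P^*\ \geq\ \max\left\{\frac D{1-\sigma},\ \lambda-O_\sigma\big(\log(\lambda+2)\big)\right\},
\end{equation}
where the implied constants depend only on $\sigma$. If instead $T\to\infty$ and $T=o(N)$, then
\begin{equation}\label{eq:private}
P^*=C^*=\frac{D-1}{1-\sigma}\left(1+\frac1\delta\right).
\end{equation}
\end{Corollary}

\begin{Remark}
Take $D=7$, the degree in the training experiments of \cite{GLCC}, with $20\%$ stragglers, $1\%$ download overhead and no privacy. As $N\to\infty$, GLCC and CSA codes need a load of at least $757.5$. LLCC with $j=4$ needs $12.75$. By Theorem \ref{thm:ach}(b), this load can be approached with a number of evaluations per worker that does not grow with $N$. Replication alone would need $P\geq S+1$, which is unbounded.
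\end{Remark}

\begin{Remark}
Theorems \ref{thm:conv}(a) and \ref{thm:priv} place no restriction on what a worker computes. In particular, for fixed $D$ and $T=0$ we have $P^*\sim\log_{1/\sigma}(1/\delta)$ as $\delta\to0$, even with unlimited computation. All converses concern the worst polynomial of degree $D$. The one we use is a long sum of products of $D$ variables.
\end{Remark}

\begin{Remark}
Theorem \ref{thm:priv}(c) is a minor variant of the codes in \cite{GLCC,CSA,Kakar}. It removes the requirement that $R$ divide $Q$, so that the converse is met along the whole curve. The contribution of Theorem \ref{thm:priv} lies in parts (a) and (b).
\end{Remark}

\section{Layered Lagrange Coded Computing Codes}\label{sec:codes}
For a list of vectors $y_1,\ldots,y_b$ with distinct labels $\gamma_1,\ldots,\gamma_b\in\F$, its \emph{syndrome of length $r$} is $(\sum_i\gamma_i^{\ell}y_i)_{0\leq\ell<r}$. If at most $r$ entries of the list are unknown, the syndrome determines them through a Vandermonde system.

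\subsection{Illustrative Example}
Let $D=2$, $N=20$, $K=15$ and $A=T=0$. Arrange $M=160$ inputs in $20$ groups of $8$. Let $f_g$ be the polynomial of degree at most $7$ that takes the inputs of group $g$ at points $\beta_1,\ldots,\beta_8$. Worker $n$ evaluates $\phi$ on $f_1(\alpha_n),\ldots,f_{20}(\alpha_n)$ and on the $8$ uncoded inputs of group $n$, so $s=28$. It returns the $8$ outputs of group $n$ and the five sums
\[
\sum_{g=1}^{20}\gamma_g^\ell\,\phi(f_g(\alpha_n)),\qquad 0\leq\ell<5 .
\]
Thus $L=13$.

Any $15$ workers deliver $15$ groups directly. They also determine the polynomials $\sum_g\gamma_g^\ell\phi(f_g(x))$, which have degree at most $14$. The values at $\beta_r$ form a syndrome of the $r$-th outputs of all groups, and this yields the five missing groups. By \eqref{eq:GLCC}, reaching $L=13$ with GLCC would take $s\geq58$.

An output costs about $D$ downloaded symbols when it is obtained through the Lagrange code, and one symbol when it is obtained directly. The syndromes let the master pay the higher price only for the missing outputs, although no worker knows which ones they are. The general code repeats the direct step $j$ times, again using syndromes so that no output is downloaded twice.

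\subsection{General Description of LLCC Codes}
We prove Theorem \ref{thm:ach}(a). Index the groups by the $G=N!/(N-j)!$ tuples $g=(g_1,\ldots,g_j)$ of distinct workers. Group $g$ has inputs $X_{g,1},\ldots,X_{g,R}$ and outputs $Y_{g,r}=\phi(X_{g,r})$. Choose three lists $(\alpha_n)$, $(\beta_r)$ and $(\gamma_g)$, each consisting of distinct field elements. Let $f_g$ be the polynomial of degree less than $R$ with $f_g(\beta_r)=X_{g,r}$.

Worker $n$ receives $f_g(\alpha_n)$ for every $g$, and the uncoded inputs of every group whose tuple contains $n$. It evaluates $\phi$ on all of them and returns the following.
\begin{itemize}
\item \textbf{Direct layer $i$, for $i\in[j]$:} for each $r\in[R]$, the syndrome of $(Y_{g,r}:g_i=n)$ of length $L_i=G(\epsilon_{i-1}-\epsilon_i)/K_0$.
\item \textbf{Lagrange layer:} the syndrome of $(\phi(f_g(\alpha_n)))_g$ of length $G\epsilon_j$.
\end{itemize}

Fix a set $\cK$ of $K_0$ responding workers. Exactly $G\epsilon_i$ tuples begin with $i$ stragglers. By symmetry, for each $n\in\cK$ exactly $L_i$ tuples begin with $i-1$ stragglers followed by $n$. In particular, all the lengths are integers.

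Suppose that the master knows every group with a responding worker among $g_1,\ldots,g_{i-1}$. Each list in layer $i$ of a worker $n\in\cK$ then has only $L_i$ unknown entries, and is recovered. By induction, only $G\epsilon_j$ groups remain after layer $j$.

The Lagrange layer gives $K_0$ values of each polynomial $\sum_g\gamma_g^\ell\phi(f_g(x))$, whose degree is at most $D(R-1)<K_0$. The master interpolates and evaluates at $\beta_r$. This produces a syndrome of $(Y_{g,r})_g$ of length $G\epsilon_j$, which determines the remaining outputs.

Finally, $M=GR$, $s=G+jM/N$ and $L=R\sum_iL_i+G\epsilon_j$. Since $R\geq K_0/D$,
\[
P=\frac NR+j\leq\frac{DN}{K_0}+j,\qquad
\frac{K_0L}{M}=1-\epsilon_j+\frac{K_0}{R}\epsilon_j\leq1+(D-1)\epsilon_j .
\]

\begin{Remark}
For $A=0$, decoding consists of interpolation and Vandermonde systems. For $A>0$, the argument of Section \ref{sec:problem} shows that a decoder exists, but we do not give an efficient one.
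\end{Remark}

\subsection{Batches of Linear Size}
We prove Theorem \ref{thm:ach}(b). Let $\eta\in(0,1)$, $c=\lceil\eta^{-4}\rceil$, $M=cN$, $\sigma=S/N$ and $u_i=\sigma^i+2i\eta$. We choose the direct layers one at a time so that, for every set of stragglers, at most $u_iM$ outputs are unknown after layer $i$.

For layer $i$, deal the inputs uniformly at random into $N$ hands of size $c$, one per worker. Let $\mathcal U$ be the set of unknown outputs after layer $i-1$. It is one of at most $2^N$ sets. For $B\subseteq[N]$, Hoeffding's inequality for sampling without replacement \cite{Hoeffding} shows that the hands of $B$ contain more than $|\mathcal U||B|/N+\eta^2M$ elements of $\mathcal U$ with probability at most $\exp(-2\eta^4M)<4^{-N}$. Fix a deal in which this happens for no pair $(\mathcal U,B)$.

Each worker returns a syndrome of the outputs in its hand, of length $\lfloor(u_{i-1}+\eta)c\rfloor$. The set $B$ of workers with more unknown outputs than this satisfies $|B|\eta c\leq\eta^2M$, so these workers hold at most $\eta M$ outputs. The stragglers hold at most $(\sigma u_{i-1}+\eta^2)M$ unknown outputs. All other outputs are recovered, and at most $u_iM$ remain.

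The Lagrange layer must now correct an arbitrary set of $u_jM$ missing outputs. Split the inputs into $\lceil M/R\rceil$ groups of size $R$, padding with zeros, whose outputs are known. Choose distinct nonzero $R$-th powers $\gamma_g$. Assign the roots $\beta_m$ of $x^R-\gamma_g$ to the inputs of group $g$, let $f_g$ interpolate these inputs, and put $h_g=\phi(f_g)$. Choose distinct $\alpha_n$ different from all the $\beta_m$. Worker $n$ receives every $f_g(\alpha_n)$ and returns
\[
\sum_g\frac{\gamma_g^\ell\,h_g(\alpha_n)}{\alpha_n^R-\gamma_g},\qquad 0\leq\ell<L'=\lceil u_jM/R\rceil .
\]

Let $\Lambda(x)=\prod_{n\in\cK}(x-\alpha_n)$. For $0\leq i<R$, the degree of $x^ih_g(x)$ is at least two less than that of $(x^R-\gamma_g)\Lambda(x)$. The residues of their quotient therefore sum to zero. Multiplying this identity by $\gamma_g^\ell$ and summing over $g$ gives
\[
\sum_m\beta_m^{\,i+R\ell}\,\frac{Y_m}{R\beta_m^{R-1}\Lambda(\beta_m)}
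=-\sum_{n\in\cK}\frac{\alpha_n^i}{\Lambda'(\alpha_n)}\sum_g\frac{\gamma_g^\ell\,h_g(\alpha_n)}{\alpha_n^R-\gamma_g}.
\]
The master knows the right side. It thus has a syndrome of length $RL'\geq u_jM$ of known nonzero multiples of the outputs, and recovers all of them. The costs are $P\leq j+DN/K_0+1/c$ and
\[
\frac{K_0L}M\leq(1-\sigma)\sum_{i=1}^j(u_{i-1}+\eta)+Du_j+\frac1c=1+(D-1)\sigma^j+O_{D,j}(\eta).
\]
Taking $\eta$ small completes the proof.

\subsection{Codes With Privacy}
We prove Theorem \ref{thm:priv}(c). Choose $N+Q$ distinct elements $\alpha_n$, $n\in[N]$, and $\beta_i$, $i\in\mathbb Z_Q$. For $g\in\mathbb Z_Q$, group $g$ consists of inputs $X_{g,i}$ with $i\in\mathcal I_g=\{g,\ldots,g+R-1\}\subseteq\mathbb Z_Q$. Let $f_g$ be the polynomial of degree less than $R$ that takes the values $X_{g,i}$ at the points $\beta_i$, plus $\prod_{i\in\mathcal I_g}(x-\beta_i)$ times an independent uniform polynomial of degree less than $T$. Worker $n$ receives every $f_g(\alpha_n)$, so any $T$ workers see independent uniform vectors. It returns the values at $\alpha_n$ of
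\[
h_\ell(x)=\sum_g\beta_g^\ell\,\phi(f_g(x))\prod_{i\notin\mathcal I_g}(x-\beta_i),\qquad0\leq\ell<R .
\]
Thus $M=QR$, $s=Q$ and $L=R$. Since $\deg h_\ell\leq D(R+T-1)+Q-R=K_0-1$, Reed--Solomon decoding recovers each $h_\ell$. Exactly $R$ groups contribute at $x=\beta_i$. The values $h_\ell(\beta_i)$ form a syndrome of length $R$ of known nonzero multiples of their outputs $\phi(X_{g,i})$, and so determine them.

\section{Tools for the Converse}\label{sec:tools}
In a general encoding, each input is revealed by its own family of sets of workers, and these families need not be of threshold type. We study them through random sets of workers.

\subsection{From Protocols to Entropy Inequalities}
\begin{Lemma}\label{lem:entropy}
Let $\xi_1,\ldots,\xi_M,\omega_1,\ldots,\omega_N$ be random variables with finite ranges. Let $I_m(p)$ be the average of $I(\xi_m;\omega_B\mid\xi_1,\ldots,\xi_{m-1})$ over $B=\B_p$. If $0\leq a_m<b_m\leq1$ and both sequences are nondecreasing, then
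\[
\sum_nH(\omega_n)\geq\sum_m\frac{I_m(b_m)-I_m(a_m)}{b_m-a_m}.
\]
\end{Lemma}
\begin{proof}
Let $h_m(p)$ be the average of $H(\omega_B\mid\xi_1,\ldots,\xi_m)$, so that $I_m=h_{m-1}-h_m$. Each $h_m$ is nondecreasing. It is also concave, because its second derivative is a sum of averaged mixed second differences of a submodular function. Let $\Delta_mh$ denote the slope of the chord of $h$ over $[a_m,b_m]$. Concavity gives $\Delta_{m+1}h_m\leq\Delta_mh_m$. Hence
\[
\sum_m(\Delta_mh_{m-1}-\Delta_mh_m)\leq\Delta_1h_0-\Delta_Mh_M\leq h_0'(0)=\sum_nH(\omega_n).\qedhere
\]
\end{proof}

A \emph{test law} is a joint law of $Y\in\F^M$ and $\tY_1,\ldots,\tY_N\in\F^L$ under which $Y$ is uniform and is determined by any $K_0$ of the $\tY_n$. Given a test law, a set $B$ is \emph{blind to $m$} if $Y_m$ is independent of $(\tY_B,Y_{[M]\setminus\{m\}})$. Subsets of blind sets are blind.

\begin{Lemma}\label{lem:overhead}
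Fix a test law, a set $\cK$ of $K_0$ workers, a set $\mathcal E\subseteq[M]$ and $p\in(0,1)$. Suppose that for each $m\in\mathcal E$, the set $\B_p\cap\cK$ is blind to $m$ with probability at least $1-p/2$. Then $\delta\geq p|\mathcal E|/(2M)$.
\end{Lemma}
\begin{proof}
Apply Lemma \ref{lem:entropy} to the outputs and the responses of $\cK$, listing the outputs in $\mathcal E$ last. Take $b_m=1$, so $I_m(b_m)=1$. Take $a_m=0$ outside $\mathcal E$. For $m\in\mathcal E$ take $a_m=p$, so $I_m(a_m)\leq p/2$. Since $(1-p/2)/(1-p)\geq1+p/2$, we obtain $K_0L\geq M+p|\mathcal E|/2$.
\end{proof}

Let $\mathbf G_B$ be the matrix obtained by stacking the $\mathbf G_n$, $n\in B$. We say that $B$ \emph{knows} $m$ if $\mathbf G_Bw=0$ implies $w[m]=0$. A set $B$ knows at most $s|B|$ inputs, because the corresponding unit vectors lie in the row space of $\mathbf G_B$. If $|B|\leq T$, privacy provides a vector $w$ with $\mathbf G_Bw=0$ whose first $M$ entries are $\mathbf e_m$. In particular, such a set knows no input.

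\begin{Lemma}\label{lem:blind}
Every protocol has a test law with the following property. If $B=B_1\cup\cdots\cup B_D$ and no $B_i$ knows $m$, then $Y_m$ is independent of $\tY_B$, and hence $|B|<K_0$. If in addition $|B_D|\leq T$, then $B$ is blind to $m$. The sets $B_i$ may be empty.
\end{Lemma}
\begin{proof}
Take $V=1$, $U=DW$ and
\begin{equation}\label{eq:GIP}
\phi(x)=\sum_{u=1}^W\prod_{i=1}^Dx_{i,u}.
\end{equation}
The entries of the data and the noise in position $(i,u)$ form a vector $v_{i,u}\in\F^{M+M'}$, and worker $n$ sees the vectors $\mathbf G_nv_{i,u}$. Let the $v_{i,u}$ be independent and uniform. The range of $(Y,\tY_{[N]})$ is contained in a finite set that does not depend on $W$, so its law converges along a subsequence as $W\to\infty$. In the limit, any $K_0$ responses still determine $Y$.

Choose $w_i$ with $\mathbf G_{B_i}w_i=0$ and $w_i[m]=1$. If $|B_D|\leq T$, choose $w_D$ to begin with $\mathbf e_m$, and let $a\in\F^M$ be any vector with $a[m]\neq0$. Otherwise, let $a$ be a nonzero multiple of $\mathbf e_m$. In both cases $\sum_{m'}a[m']\prod_iw_i[m']=a[m]$. Let $\chi$ be a nontrivial additive character of $\F$. For any $y$, we claim that
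\begin{equation}\label{eq:BNS}
\big|\E[\chi(a\cdot Y)\,\mathbf 1\{\tY_B=y\}]\big|\leq\big(1-(1-1/q)^{D-1}\big)^{W/2^D}.
\end{equation}

Replace $v_{i,u}$ by $v_{i,u}+t_{i,u}w_i$, where $t_1,\ldots,t_D\in\F^W$ are independent and uniform. This does not change the law. Now condition on all the $v_{i,u}$. The responses of $B_i$ do not depend on $t_i$. Also, $a\cdot Y$ equals $a[m]\sum_u\prod_it_{i,u}$ plus terms that each omit some $t_i$. The conditional expectation therefore has the form
\[
\E\Big[\chi\Big(a[m]\sum_u\prod_it_{i,u}\Big)\prod_{i=1}^D\psi_i\Big],
\]
where $|\psi_i|\leq1$ and $\psi_i$ does not depend on $t_i$. Following \cite{BNS}, apply the Cauchy--Schwarz inequality once for each $i$. This removes the factors coming from $\psi_i$ and introduces an independent copy $t_i'$. The $2^D$-th power of the absolute value is then at most
\[
\E\,\chi\Big(a[m]\sum_u\prod_i(t_{i,u}-t'_{i,u})\Big)=\big(1-(1-1/q)^{D-1}\big)^W ,
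\]
which proves \eqref{eq:BNS}.

Under the limit law, the left side of \eqref{eq:BNS} is zero. Fourier inversion shows that $Y_m$ is uniform and has the stated independence properties. The case $B=\emptyset$ shows that $Y$ is uniform.
\end{proof}

\subsection{Increasing Families}
For an increasing family $\Gamma$ with $\emptyset\notin\Gamma$, let $d_\Gamma(B)$ be the least number of elements whose deletion takes $B$ out of $\Gamma$. Let
\[
\Inf_n^t(\Gamma)=\Pr[\B_t\cup\{n\}\in\Gamma,\ \B_t\setminus\{n\}\notin\Gamma].
\]
We use the biased Fourier expansion and the Margulis--Russo formula $\frac{d}{dt}\mu_t(\Gamma)=\sum_n\Inf_n^t(\Gamma)$; see \cite[Ch.~8]{OD}. The point of the next two lemmas is that their bounds do not depend on $N$.

\begin{Lemma}\label{lem:deletion}
Let $\Gamma$ be increasing with $\emptyset\notin\Gamma$. Let $0<p<t<1$, $r=p/t$ and $\mu=\mu_t(\Gamma)$. For every integer $k\geq0$,
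\begin{equation}\label{eq:deletion}
\Pr[d_\Gamma(\B_p)>k]\leq\frac{r^{k+1}}{1-r^{k+1}}\cdot\frac{\mu}{1-\mu}.
\end{equation}
Moreover,
\begin{equation}\label{eq:level1}
\mu_p(\Gamma)\leq\frac{p}{(1-\mu)^2}\sum_n\Inf_n^t(\Gamma)^2+\frac{r^2\mu}{1-\mu}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $f(B)=\mathbf 1\{B\notin\Gamma\}/(1-\mu)$. Under bias $t$ it has mean $1$ and variance $\mu/(1-\mu)$. Expand it in the orthonormal basis $\varphi_J^t=\prod_{n\in J}(x_n-t)/\sqrt{t(1-t)}$, where $x_n=\mathbf 1\{n\in B\}$. Put $W_j=\sum_{|J|=j}\hat f(J)^2$. Then
\[
\sum_{j\geq1}W_j=\frac\mu{1-\mu},\qquad W_1=\frac{t(1-t)}{(1-\mu)^2}\sum_n\Inf_n^t(\Gamma)^2 .
\]
Couple $\B_p\subseteq\B_t$, independently across workers, and let $h(B)=\E[f(\B_t)\mid\B_p=B]$. Since $\Gamma$ is increasing, $h$ vanishes on $\Gamma$. For one worker, the conditional mean of $\mathbf 1\{n\in\B_t\}-t$ is $\frac{1-t}{1-p}(\mathbf 1\{n\in\B_p\}-p)$. Hence
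\[
h=\sum_J\rho^{|J|/2}\hat f(J)\varphi_J^p,\qquad \rho=\frac{p(1-t)}{t(1-p)}\leq r .
\]

Let $\mathcal L=\sum_n(\mathrm{Id}-\E_n)$, where $\E_n$ averages coordinate $n$ with bias $p$. Then $\mathcal L\varphi_J^p=|J|\varphi_J^p$, and the value of $\mathcal Lg$ at $B$ depends only on values of $g$ within Hamming distance one of $B$. Let $\pi$ be a real polynomial of degree at most $k$ with $\pi(0)=1$. If $d_\Gamma(B)>k$, every set within distance $k$ of $B$ is in $\Gamma$, so $\pi(\mathcal L)h$ vanishes at $B$. This function has mean $1$ under bias $p$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr[d_\Gamma(\B_p)>k]\leq\sum_{j\geq1}\pi(j)^2r^jW_j .
\end{equation}
The choice $k=0$, $\pi=1$ proves \eqref{eq:level1}.

For \eqref{eq:deletion}, let $z=\sqrt r$ and $b(x)=(z-x)/(1-zx)$. The function $1-z^{k+1}b(x)^{k+1}$ vanishes at infinity, so it is a polynomial of degree at most $k$ divided by $(1-zx)^{k+1}$. Its Taylor coefficients are therefore $\pi_0(j)z^j$, $j\geq0$, for a polynomial $\pi_0$ of degree at most $k$. We have $\pi_0(0)=1-r^{k+1}$. Since $|b|=1$ on the unit circle, Parseval's identity for $b^{k+1}$ gives
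\[
\sum_{j\geq1}\pi_0(j)^2r^j=r^{k+1}(1-r^{k+1}).
\]
Thus $\pi=\pi_0/\pi_0(0)$ satisfies $\pi(j)^2r^j\leq r^{k+1}/(1-r^{k+1})$ for all $j\geq1$. Substituting in \eqref{eq:cheb} finishes the proof.
\end{proof}

An input replicated on $k$ workers is known to a sparse random set of density $p$ with probability about $kp$, and removing those workers hides it. The next lemma shows that every increasing family of similar measure behaves in roughly this way.

\begin{Lemma}\label{lem:junta}
Let $k\geq1$ be an integer, $\ell=k+1$, $p_1=1/(4\ell^2)$ and $p=2^{-15}\ell^{-5}$. If $\Gamma$ is increasing and $\mu_{p_1}(\Gamma)\leq(k+\frac12)p_1$, then there is a set $J$ of at most $k$ workers with $\Pr[\B_p\setminus J\in\Gamma]\leq p/2$.
\end{Lemma}
\begin{proof}
Put $b=128\ell^2$ and $p_0=p_1/b$, so that $p=p_0/(64\ell)$. A union of $b$ independent copies of $\B_{p_0}$ has density at most $p_1$. Hence every increasing family $\Sigma$ satisfies
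\begin{equation}\label{eq:sprinkle}
1-\mu_{p_1}(\Sigma)\leq\exp(-b\,\mu_{p_0}(\Sigma)).
\end{equation}
Since $\mu_{p_1}(\Gamma)\leq1/8$, this gives $\mu_{p_0}(\Gamma)\leq2\mu_{p_1}(\Gamma)/b\leq2\ell p_0$.

Let $J$ be the set of workers $n$ with $\Pr[\B_{p_0}\cup\{n\}\in\Gamma]\geq1/(32\ell)$. For $n\in J$, \eqref{eq:sprinkle} gives
\[
\Pr[\B_{p_1}\cup\{n\}\in\Gamma]\geq1-\exp(-4\ell)\geq1-\frac1{4\ell}.
\]
Suppose that $J$ has at least $\ell$ elements. Apply the Bonferroni inequality to $\ell$ of the events $\{n\in\B_{p_1},\ \B_{p_1}\in\Gamma\}$, $n\in J$. It gives
\[
\mu_{p_1}(\Gamma)\geq\Big(\ell-\frac14\Big)p_1-\binom\ell2p_1^2\geq\Big(k+\frac58\Big)p_1 ,
\]
a contradiction. So $|J|\leq k$.

Let $\Gamma'=\{B:B\setminus J\in\Gamma\}$, an increasing subfamily of $\Gamma$. By the mean value theorem and the Margulis--Russo formula, some $t\in[p_0/2,p_0]$ has $\sum_n\Inf_n^t(\Gamma')\leq4\ell$. These influences vanish on $J$ and are at most $1/(32\ell)$ elsewhere, so their squares sum to at most $1/8$. Also $\mu_t(\Gamma')\leq2\ell p_0\leq1/4$. By \eqref{eq:level1},
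\[
\mu_p(\Gamma')\leq\frac{2p}{8}+\frac{4p^2}{p_0^2}\cdot4\ell p_0=\frac p2 .\qedhere
\]
\end{proof}

\section{Converse Bounds}\label{sec:converse}
\subsection{Without Privacy}
Both parts of Theorem \ref{thm:conv} follow from one statement.

\begin{Lemma}\label{lem:main}
Fix a test law and $k\in[N]$. Let $\Gamma_1,\ldots,\Gamma_M$ be increasing families such that every set outside $\Gamma_m$ is blind to $m$. If $\sum_m\mu_p(\Gamma_m)\leq kpM$ for all $p$, then \eqref{eq:conv} holds.
\end{Lemma}
\begin{proof}
Take $p_1$ and $p$ from Lemma \ref{lem:junta}. By Markov's inequality, at least $M/(2k+1)$ indices $m$ have $\mu_{p_1}(\Gamma_m)\leq(k+\frac12)p_1$. For each of them, Lemma \ref{lem:junta} provides a set $J_m$ of at most $k$ workers. A uniformly random set of $K_0$ workers avoids $J_m$ with probability at least $\epsilon_k$. Hence some $\cK$ of size $K_0$ avoids $J_m$ for all $m$ in a set $\mathcal E$ with $|\mathcal E|\geq\epsilon_kM/(2k+2)$.

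For $m\in\mathcal E$ we have $\B_p\cap\cK\subseteq\B_p\setminus J_m$, and the latter set is blind to $m$ with probability at least $1-p/2$. Lemma \ref{lem:overhead} gives $\delta\geq p\,\epsilon_k/(4k+4)$, which is \eqref{eq:conv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}(a)]
Use the test law of Lemma \ref{lem:blind}, and let $\Gamma_m$ consist of the sets that know $m$. Any other set is blind to $m$, as we may take it as $B_1$ and leave $B_2,\ldots,B_D$ empty. Since $B$ knows at most $s|B|$ inputs,
\begin{equation}\label{eq:count}
\sum_m\mu_p(\Gamma_m)\leq spN=PpM .
\end{equation}
Lemma \ref{lem:main} now applies.
\end{proof}

For part (b) we must show that the evaluations spent on the degree cannot also serve as replicas. For linear codes $\mathcal A,\mathcal A'$ of equal length, let $\mathcal A\mathcal A'$ be the span of the coordinatewise products of their words. Let $\St(\mathcal A)=\{x:x\mathcal A\subseteq\mathcal A\}$.

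\begin{Lemma}[{\cite[Lemma 2.10 and Theorem 3.3]{MZ}}]\label{lem:kneser}
A code of full support is a direct sum of codes on disjoint blocks of coordinates, each having full support and a one-dimensional stabilizer on its block. Nonzero codes satisfy
\[
\dim\mathcal A\mathcal A'\geq\dim\mathcal A+\dim\mathcal A'-\dim\St(\mathcal A\mathcal A').
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:conv}(b)]
Consider the code
\[
\cC=\big\{(v[1],\ldots,v[M],\mathbf G_1v,\ldots,\mathbf G_Nv):v\in\F^{M+M'}\big\}.
\]
It has $M$ input coordinates and $s$ coordinates for each worker. The values of the polynomial \eqref{eq:GIP} on the inputs and the coded inputs form a word of the power $\cC^D$. If $W\geq\dim\cC^D$, every word of $\cC^D$ arises in this way. In an evaluation protocol this word determines the outputs and the responses, so choosing it uniformly defines a test law.

Let $\Gamma_m$ consist of the sets $B$ such that every word of $\cC^{D-1}$ vanishing on the coordinates of $B$ also vanishes at input coordinate $m$. If $B\notin\Gamma_m$, take a word of $\cC^{D-1}$ that is zero on $B$ and equals one at $m$. Multiply it by a word of $\cC$ that begins with $\mathbf e_m$. The product lies in $\cC^D$, vanishes on $B$ and begins with $\mathbf e_m$. Adding multiples of it shows that $B$ is blind to $m$. In particular, every set of at least $K_0$ workers belongs to every $\Gamma_m$.

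Let $\mathcal A_B$ be the restriction of $\cC^{D-1}$ to the input coordinates and those of $B$. The space of linear relations among these coordinates has dimension
\[
\nu(B)=M+s|B|-\dim\mathcal A_B .
\]
If $B\in\Gamma_m$, there is a relation that involves input $m$ and no other input. Thus $\nu(B)\geq|\{m:B\in\Gamma_m\}|$.

Let $\bar\nu(b)$ be the average of $\nu$ over sets of size $b$, and put $K_1=K_0+e$. The function $\nu$ is supermodular and $\nu(\emptyset)=0$. So $\bar\nu$ is convex, and $\bar\nu(b)\leq b\,\bar\nu(K_1)/K_1$ for $b\leq K_1$. For $b\geq K_1$ we have $M\leq\bar\nu(K_1)\leq b\,\bar\nu(K_1)/K_1$. Therefore, for every $b$, a random set of size $b$ lies on average in at most $b\,\bar\nu(K_1)/K_1$ of the families. It follows that
\begin{equation}\label{eq:nullity}
\sum_m\mu_p(\Gamma_m)\leq pN\,\bar\nu(K_1)/K_1 .
\end{equation}

Now fix $B$ with $|B|=K_1$. Discard the coordinates on which $\mathcal A_B$ is zero, and decompose it as in Lemma \ref{lem:kneser}. Consider a block containing $r\geq1$ input coordinates, and let $\mathcal A$ be the restriction of $\cC$ to this block. The summand on the block is $\mathcal A^{D-1}$, and $\dim\mathcal A\geq r$. For $1\leq i\leq D-1$ we have $\St(\mathcal A^i)\subseteq\St(\mathcal A^{D-1})$, so all these stabilizers are one-dimensional. Repeated use of Lemma \ref{lem:kneser} gives
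\[
\dim\mathcal A^{D-1}\geq(D-1)r-(D-2).
\]

Such a block contains coordinates of more than $e$ workers. Otherwise, at least $K_0$ workers of $B$ have no coordinate in it. A word of the summand that is nonzero at an input $m$ would then show that these workers form a set outside $\Gamma_m$, which is impossible. Hence at most $sK_1/(e+1)$ blocks contain inputs. Summing their dimensions,
\[
\nu(B)\leq sK_1-(D-2)M+(D-2)\frac{sK_1}{e+1}.
\]
By \eqref{eq:nullity} and the hypothesis on $k$, we get $\sum_m\mu_p(\Gamma_m)\leq kpM$. Lemma \ref{lem:main} completes the proof.
\end{proof}

\subsection{With Privacy}
In this subsection we use the test law of Lemma \ref{lem:blind}, and $\Gamma_m$ is the family of sets that know $m$. Without privacy, the few workers that matter most to an input had to be removed as stragglers, at the cost of the factor $\epsilon_k$. With privacy they can be placed in the set $B_D$ of Lemma \ref{lem:blind}, and this factor disappears.

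\begin{proof}[Proof of Theorem \ref{thm:priv}(a)]
By Lemma \ref{lem:blind}, $[N]$ knows every input, so $P\geq1$. Put $t=1/(4P)$, $r=(t/4)^{1/T}$ and $p=rt$. By \eqref{eq:count}, at least half of the inputs have $\mu_t(\Gamma_m)\leq1/2$. Since $r^{T+1}=p/4$, \eqref{eq:deletion} gives $\Pr[d_{\Gamma_m}(\B_p)>T]\leq p/2$ for these inputs. A set $B$ with $d_{\Gamma_m}(B)\leq T$ is blind to $m$, by Lemma \ref{lem:blind} with the deleted workers as $B_D$. Lemma \ref{lem:overhead}, applied with any $\cK$, gives $\delta\geq p/4=(16P)^{-1-1/T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:priv}(b)]
Let $\eta=\varepsilon/(D+2)$. Choose an integer $k$ with $(1-\eta)^{k+1}\leq\eta^2$, and let $T_0=\max\{4/\eta^3,2Dk/\eta\}$. The claim does not involve $N$, and $S\geq Dk$. We may therefore discard workers and assume that $N=K_0+Dk$. Lemma \ref{lem:blind} gives $K_0>DT$, so $N\leq(1+\eta)K_0$.

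Put $\tau=(1-\eta)T/N<1/D$. Since $Dk\leq\eta T/2$, Chebyshev's inequality gives
\begin{equation}\label{eq:tau}
\Pr[\,|\B_\tau|>T-Dk\,]\leq\frac{4}{\eta^2T}\leq\eta .
\end{equation}
As $\emptyset\notin\Gamma_m$ and $[N]\in\Gamma_m$, there is $\theta_m\in(0,1)$ with $\mu_{\theta_m}(\Gamma_m)=1-\eta$. By privacy and \eqref{eq:tau}, $\theta_m>\tau$. Order the inputs so that $\theta_m$ is nondecreasing, and let $\bar\theta$ be the mean of the $\theta_m$. By \eqref{eq:deletion} and the choice of $k$,
\begin{equation}\label{eq:near}
\Pr[d_{\Gamma_m}(\B_p)>k]\leq\eta\qquad\text{for all }p\leq(1-\eta)\theta_m .
\end{equation}

\emph{Step 1: the upload bounds $\bar\theta$ from below.}
Let $v\in\F^{M+M'}$ be uniform. Apply Lemma \ref{lem:entropy} with $\xi_m=v[m]$, $\omega_n=\mathbf G_nv$, $a_m=\tau$ and $b_m=\theta_m$. We have $I_m(\theta_m)\geq1-\eta$, and privacy together with \eqref{eq:tau} gives $I_m(\tau)\leq\eta$. By Jensen's inequality, $Ns\geq(1-2\eta)M/(\bar\theta-\tau)$. Hence
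\begin{equation}\label{eq:step1}
N\bar\theta\geq(1-2\eta)\Big(\frac Ms+T\Big).
\end{equation}

\emph{Step 2: the degree bounds each $\theta_m$ from above.}
Suppose that $(1-\eta)\theta_m\geq1/D$. Assign the workers independently and uniformly to $D$ parts. By \eqref{eq:near}, with probability at least $1-D\eta>0$, each part fails to know $m$ after at most $k$ deletions. The remaining parts cover at least $K_0$ workers, contradicting Lemma \ref{lem:blind}. So $(1-\eta)\theta_m<1/D$ for every $m$, and \eqref{eq:step1} yields
\begin{equation}\label{eq:step2}
N\geq(1-3\eta)D\Big(\frac Ms+T\Big).
\end{equation}

\emph{Step 3: the download.}
Put $a_m=(D-1)(1-\eta)\theta_m+\tau$, which is less than $1$ by Step 2. We can generate $\B_{a_m}$ as a disjoint union of $D-1$ parts, each distributed as $\B_{(1-\eta)\theta_m}$, and a last part distributed as $\B_\tau$. By \eqref{eq:tau} and \eqref{eq:near}, the following holds with probability at least $1-D\eta$. Each of the first $D-1$ parts fails to know $m$ after at most $k$ deletions, and the last part has at most $T-Dk$ workers. Move the deleted workers to the last part. Lemma \ref{lem:blind} then shows that $\B_{a_m}$ is blind to $m$.

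Apply Lemma \ref{lem:entropy} to the outputs and the responses, with these $a_m$ and with $b_m=1$. Here $I_m(a_m)\leq D\eta$ and $I_m(1)=1$. By Jensen's inequality, $NL\geq(1-D\eta)M/(1-\bar a)$, where $\bar a$ is the mean of the $a_m$. Using \eqref{eq:step1},
\begin{equation}\label{eq:step3}
N\geq(1-D\eta)\frac ML+N\bar a\geq\big(1-(D+1)\eta\big)\Big(\frac ML+(D-1)\frac Ms+DT\Big).
\end{equation}
The claim follows from \eqref{eq:step2}, \eqref{eq:step3} and $N\leq(1+\eta)K_0$.
\end{proof}

\subsection{Large Systems}
\begin{proof}[Proof of Corollary \ref{cor}]
Let $T=0$. The upper bound in \eqref{eq:Cstar} is Theorem \ref{thm:ach}(a) with $j=\lceil\lambda+\log_{1/\sigma}(D-1)\rceil$.

Steps 1 and 2 above remain valid for $T=0$, with $\tau=0$ and $I_m(0)=0$, whenever $S\geq Dk$. They give $K_0+Dk\geq(1-3\eta)DM/s$, where $k$ depends only on $\eta$. Letting $N\to\infty$ and then $\eta\to0$ shows that $C^*\geq P^*\geq D/(1-\sigma)$.

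Next let $k$ be the least integer greater than $P^*$. Since $\epsilon_k\to\sigma^k$, Theorem \ref{thm:conv}(a) gives $\delta\geq2^{-17}(k+1)^{-6}\sigma^k$. Hence $k\geq\lambda-O_\sigma(\log(\lambda+2))$, which proves \eqref{eq:Pstar}. Theorem \ref{thm:conv}(b) with $e=\lfloor\sqrt N\rfloor$ gives the same conclusion for the least integer $k$ greater than $C^*-(D-2)/(1-\sigma)$. This proves the lower bound in \eqref{eq:Cstar}.

Finally, let $T\to\infty$ with $T=o(N)$. Subtract $2A$ from both sides of Theorem \ref{thm:priv}(b), divide by $K_0$ and pass to the limit. This gives
\[
\frac{D-1}{(1-\sigma)P^*}+\frac1{1+\delta}\leq1 ,
\]
which is the lower bound in \eqref{eq:private}. It is attained by Theorem \ref{thm:priv}(c) with $Q=\lceil K_0/(1+\delta)\rceil$ and $R=\lfloor(K_0-Q-DT)/(D-1)\rfloor$. Here $R\leq Q$ because $\delta\leq1$, and the resulting threshold is at most $K$.
\end{proof}

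\section{Conclusion}\label{sec:conclusion}
The tradeoff of GLCC codes is asymptotically optimal among linear encodings when many workers may collude and many may straggle. When the data need not be hidden, LLCC codes reduce the load for download overhead $\delta$ from order $D/\delta$ to order $D+\log(1/\delta)$, and their number of evaluations is optimal to first order.

Three questions remain open. The first is to close the logarithmic gap in \eqref{eq:Cstar}. The second is to find the exact tradeoff for fixed $T\geq1$, where we know only that the load lies between constant multiples of $\delta^{-T/(T+1)}$ and $\delta^{-1}$. The third is whether a nonlinear encoding that is independent of $\phi$ can do better.

\end{document}
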